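# Detection Beyond the Breakdown of the Majority Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

An equiprobable bit is reported by $N+m$ binary sensors. Of these, $N$ err independently with a fixed probability $p\in(0,1/2)$. The other $m$ are controlled by an attacker who knows the bit but not the honest readings. The majority rule breaks down when $x=(m-(1-2p)N)/2$ reaches zero. We ask how much a detector can still gain by going against the majority. Writing the minimax error probability as $(1-\Delta)/2$, we show that $\log(1/\Delta)$ has order $(1+x^{3/2}/\sqrt N)\log(N/(1+x))$ for large $N$, throughout the range $x\ge0$, $m<N$. In a critical window of width $N^{1/3}$, away from a discrete set of jump points, we find the exact asymptotics $\Delta\sim\text{const}\cdot N^{-K/6}$. The integer $K$ climbs an infinite staircase that begins $1,5,9$. It is also the least number of sign changes of a symmetric detector whose advantage has optimal order.

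**Index Terms**

Adversarial detection, Byzantine sensors, breakdown point, zero-sum games, moment problems.

## I. Introduction

Voting among redundant sensors protects a decision against random faults and, up to a point, against sensors that have been taken over. If the compromised sensors are numerous enough to reverse the expected vote, following the majority is no longer useful. Because honest sensors also make mistakes, this happens while the attacker still holds fewer than half of the sensors.

Vamvoudakis, Hespanha, Sinopoli and Mo [1] modeled detection with compromised sensors as a zero-sum game in which the attacker cannot see the honest readings. They observed that an optimal detector may use a *no-consensus rule*, which follows the majority except that it contradicts a unanimous vote. This raises the question studied here: *once the majority rule has broken down, how much can be recovered by contradicting the majority, and how many times must the decision reverse as the vote count increases?*

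Some recovery is possible because the honest vote is skewed. The attacker can cancel its mean, but to hide the bit she must cancel all of its odd moments, and each additional moment can require spare sensors.

The main result of Section III (Theorem 1) determines the logarithm of the detector's advantage, up to constant factors, everywhere between the breakdown point and the point where half of the sensors are compromised. The main result of Section IV (Theorem 2) gives the exact asymptotics in the critical window, outside its jump points, and relates them to the number of reversals. The majority rule has one sign change and the no-consensus rule has three. On the first two steps past breakdown, a symmetric detector of optimal order needs five and nine.

These effects depend on the attacker's partial information. An attacker who sees the honest readings removes all advantage within one sensor of the breakdown point (Proposition 1).

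### Related Work

The exact solution in [1, Theorem 1] requires the sensor error probability to be at most $2/(n+1)$, where $n=N+m$. The approximate solution in [1, Theorem 3] uses a threshold rule and has an additive error of order $N^{-1/2}$. Its argument applies to $x<0$. (The condition printed there is $m<(1-2p)n$, but the proof interchanges $n$ and $n-m$. With the distributions (22)–(23) of [1], the required inequality (32) there becomes $x<0$.)

The breakdown fraction itself is classical. It is where Huber's contamination neighborhoods meet [2], and such fractions are called blinding fractions in distributed detection [3], [4]. Simulating Huber's contamination whenever it uses at most $m$ sensors gives $\Delta\le2e^{-cx^2/N}$ for $x\ge0$. Theorem 1 shows that this exponent is not sharp near breakdown.

Fixed numbers of Byzantine sensors are treated in [5], numerically and for independent flipping attacks, and in [6], for long labeled measurement streams. Recent work on contaminated testing determines error exponents [7] and sample complexities [8], and compares oblivious with adaptive adversaries [9], [10]. We know of no earlier determination of the advantage that remains beyond breakdown.

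Our problem is an approximate, support-constrained version of the symmetrization problem of Kagan, Mallows, Shepp, Vanderbei and Vardi [11]; see also [12]. Those works concern the variance or entropy of exact symmetrizers. Moment matching and its duality with polynomials are standard tools [13]. The detector in Proposition 1(b) uses the unbiased noise inversion of randomized response [14].

## II. Problem formulation

Let $X$ be uniform on $\{0,1\}$. Each honest sensor reports $X$ incorrectly with probability $p\in(0,1/2)$, independently of the others. With probability $p_{\rm attack}$, an attacker chooses the reports of $m$ of the $n$ sensors. She knows $X$, but not the other $N=n-m\ge1$ reports. Put
$$q=1-p,\qquad \theta=1-2p,\qquad x=\frac{m-\theta N}{2}.$$

The detector observes the *margin* $V$, the number of reported ones minus $n/2$. A mixed estimation policy is a function $f$ with values in $[-1,1]$: the detector declares $1$ with probability $(1+f(V))/2$. The payoff is the probability of error.

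The game is bilinear and invariant under exchanging $0$ and $1$, so both players may be restricted to symmetric policies. From now on $f$ is odd, and an attack is the law of the number $D\in\{0,\dots,m\}$ of compromised sensors that tell the truth. Given $X=1$ and an attack,
$$V=D-x-U,\qquad U\sim{\rm Binom}(N,p)-Np, \tag{1}$$
with $D$ and $U$ independent. The deception rule of [1] is $D=0$. It defeats the majority rule when $x\gg\sqrt N$ and fails when $x\ll-\sqrt N$.

Define the *advantage* of $f$ as ${\rm adv}(f)=\min_{0\le d\le m}\mathrm E f(d-x-U)$. For $p_{\rm attack}=1$, the minimax theorem shows that the value of the game is $(1-\Delta)/2$, where
$$\Delta=\max_f{\rm adv}(f)=\min_D\ \frac12\sum_v\big|\mathrm P(V=v)-\mathrm P(V=-v)\big|. \tag{2}$$

The following facts are proved in the appendix.

**Proposition 1.**

(a) For fixed $N$, $\Delta$ is nonincreasing in $m$.

(b) If $m\ge N$, then $\Delta=0$. If $m<N$, then $\Delta\ge\theta^n$.

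(c) If $x\le\theta n/8$, then for every $p_{\rm attack}$ the value $v^*$ of the game satisfies
$$0\le v^*-p_{\rm attack}(1-\Delta)/2\le e^{-\theta^2n/32}.$$

(d) If $x\ge\theta/2$, an attacker who also sees the honest reports can make the margin under attack independent of $X$. □

Throughout, $p$ is fixed. In Section III, $c$ and $C$ denote positive constants depending only on $p$. We write $\sigma^2=Npq$, $\kappa=Npq\theta$ and
$$\psi(s)=\log \mathrm E e^{-sU}=\frac{\sigma^2s^2}{2}-\frac{\kappa s^3}{6}+\cdots .$$
This is $N$ times a fixed function analytic near zero, so its $j$th Taylor coefficient has modulus at most $NC^j$. Also,
$$|\mathrm E e^{itU}|=\big(1-4pq\sin^2(t/2)\big)^{N/2}\le e^{-2\sigma^2t^2/\pi^2},\qquad |t|\le\pi. \tag{3}$$

## III. The advantage beyond breakdown

**Theorem 1.** For each $p\in(0,1/2)$ there are $c,C,N_0>0$ such that, for all $N\ge N_0$ and $\theta N\le m<N$,
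$$e^{-C\Lambda}\le\Delta\le e^{-c\Lambda},\qquad \Lambda=\Big(1+\frac{x^{3/2}}{\sqrt N}\Big)\log\frac{N}{1+x}.\qquad\square$$

*1) Discussion:* The breakdown fraction is $m/n=\theta/(2q)$. If it is exceeded by a small fixed amount $\delta$, then $\Delta$ decays exponentially in $n$ at a rate of order $\delta^{3/2}\log(1/\delta)$. If $x=o(N)$, then $\Delta=e^{-o(N)}$, and Proposition 1(c) gives, for any fixed $p_{\rm attack}>0$,
$$v^*=\frac{p_{\rm attack}}2\big(1-(1+o(1))\Delta\big).$$

A small advantage can be amplified. Suppose that the same bit is polled $T$ times under attack, with fresh sensor errors, and that only the counts are retained. Summing an optimal $f$ over the rounds gives error at most $e^{-T\Delta^2/2}$, by the Azuma–Hoeffding inequality. Independent repetitions of an optimal attack force error at least $(1-T\Delta)/2$. Thus, for $x\ge0$, polynomially many rounds achieve error $1/4$ if and only if $x=O(N^{1/3})$.

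*2) Proof of Theorem 1:* Put $J=x^{3/2}/\sqrt N$. We need one lemma for each player.

**Lemma 1.** There are $c,\delta,J_0>0$ such that $\Delta\le(x/N)^{cJ}$ whenever $J\ge J_0$ and $x\le\delta N$. □

**Lemma 2.** There are $C,\delta>0$ such that $\Delta\ge(x/N)^{CJ}$ whenever $J\ge1$ and $x\le\delta N$. □

*Proof of Theorem 1.* Take $J_0\ge1$ and a common small $\delta$. The lemmas cover the range $J\ge J_0$, $x\le\delta N$.

If $x>\delta N$, then $\Lambda\asymp N$, since $x<pN$. Lemma 1 and monotonicity give the upper bound, and Proposition 1(b) gives the lower bound.

If $J<J_0$, then $\Lambda\asymp\log N$. Lemma 2 and monotonicity give the lower bound. The attack $D=\lfloor x\rfloor$ gives $\Delta=O(N^{-1/6})$ by Lemma 3(b) below with $k=1$, whose proof does not use this section. ■

*Proof of Lemma 1.* We construct a signed attack that hides $X$ exactly, and replace it by a true attack with the same first $k\asymp J$ moments. The constants are chosen in the order $c_0,c_1,J_0,\delta$. Small $\delta$ forces $N$ to be large.

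*Step 1: a signed attack.* Choose an integer $L\equiv n\pmod 2$ with
$$\nu:=L/4-\sigma^2\in[\sqrt{xN},\sqrt{xN}+1],$$
and let $h(s)=L\log\cosh(s/2)-\psi(s)$. With $z=e^s$,
$$e^{xs+h(s)}=z^{(m-N-L)/2}\Big(\frac{1+z}2\Big)^L(q+p/z)^{-N}=\sum_{d\in\mathbb Z}a(d)z^d,\qquad |z|>p/q.$$
The coefficients $a(d)$ are real and sum to one.

We have $h(0)=h'(0)=0$, $h''(0)=\nu$, and $|h'''|\le CN$ near zero. For small $c_0$, therefore, $\nu/2\le h''(u)\le2\nu$ for real $|u|\le u_0:=c_0\nu/N$. Set $w=\nu u_0/2$ and $J'=w^2/\nu$. Then $w\asymp x$, $w\le x$ and $J'\asymp J$.

For $|u|\le u_0$, Cauchy's formula gives
$$a(d)=\frac{e^{h(u)-u(d-x)}}{2\pi}\int_{-\pi}^{\pi}e^{h(u+it)-h(u)-it(d-x)}\,dt. \tag{4}$$
Let $\alpha$ and $\beta$ be the variances of Bernoulli$(1/2)$ and Bernoulli$(p)$ after exponential tilting by $u$ and $-u$, respectively. Then $h''(u)=L\alpha-N\beta$, and $\beta<\alpha$ for small $\delta$. With $\omega=\sin^2(t/2)$, Bernoulli's inequality yields
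$$\big|e^{h(u+it)-h(u)}\big|^2=\frac{(1-4\alpha\omega)^L}{(1-4\beta\omega)^N}\le(1-4\alpha\omega)^{L-N\beta/\alpha}\le e^{-4h''(u)t^2/\pi^2}. \tag{5}$$

If $|d-x|\le w$, choose $u$ with $h'(u)=d-x$ and substitute $t=\tau/\sqrt{h''(u)}$. For bounded $\tau$, the integrand in (4) is $\exp(-\tau^2/2+O(J^{-1/2}|\tau|^3))$, because $N\nu^{-3/2}\le J^{-1/2}$. By (5) it is dominated everywhere by $e^{-2\tau^2/\pi^2}$. The integral is therefore at least $c\nu^{-1/2}$ when $J_0$ is large. Since $h''\ge\nu/2$, we also have $uh'(u)-h(u)\le(d-x)^2/\nu$. Hence
$$a(d)\ge c\nu^{-1/2}e^{-(d-x)^2/\nu},\qquad |d-x|\le w. \tag{6}$$
Taking instead $u=\pm w/(2\nu)$ in (4), and using (5) and $h(u)\le\nu u^2$, gives
$$|a(d)|\le C\nu^{-1/2}e^{-J'|d-x|/(4w)},\qquad |d-x|\ge w. \tag{7}$$

*Step 2: matching moments.* Let $k=\lfloor c_1J\rfloor$, so that $k/w\le C\sqrt\delta$. Let $I$ and $I'$ be the sets of integers within distance $w$ and $w/4$ of $x$. Then $I\subset\{0,\dots,m\}$.

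Consider a polynomial $g$ of degree at most $k$ that is nonnegative on $I$, and put $S=\sum_{d\in I'}g(d)$. Let $b=\lfloor|I'|/(k+1)\rfloor\ge w/(12k)$. The set $I'$ contains $b$ disjoint arithmetic progressions of length $k+1$ and step $b$. On one of them, the values of $g$ sum to at most $S/b$. Lagrange interpolation on that progression gives, for $d\notin I$ and small $c_1$,
$$|g(d)|\le\frac Sb\,\frac{(4|d-x|)^k}{b^k\,k!}\le\frac Sb\Big(\frac{C|d-x|}{w}\Big)^k\le\frac Sb\,e^{J'|d-x|/(8w)}.$$
By (6) and (7), for large $J_0$,
$$\sum_da(d)g(d)\ge\nu^{-1/2}S\big(ce^{-J'/16}-Cke^{-J'/8}\big)\ge0.$$
Farkas' lemma now provides a random variable $D$ on $I$ whose moments of orders $0,\dots,k$ equal those of $a$.

*Step 3: total variation.* The function $F(s)=\mathrm Ee^{s(D-x)}-e^{h(s)}$ vanishes to order $k+1$ at zero. On $|s|\le k/x$ we have $w|s|\le k$ and $|h(s)|\le\nu|s|^2+CN|s|^3\le Ck$, so $|F|\le C^k$. The Schwarz lemma gives
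$$|F(it)|\le(Cx|t|/k)^k$$
for $|t|\le k/x$. This also holds for $k/x<|t|\le\pi$, where $|F(it)|\le2$ by (5).

The variable $V'={\rm Binom}(L,1/2)-L/2$ is symmetric and lies on the same lattice as $V$. Their characteristic functions differ by $F(it)\,\mathrm Ee^{-itU}$. By (3) and Fourier inversion,
$$\max_v|\mathrm P(V=v)-\mathrm P(V'=v)|\le\Big(\frac{Cx^2}{kN}\Big)^{k/2}\le\big(C'\sqrt{x/N}\big)^{k/2}\le(x/N)^{k/8}$$
for small $\delta$. Both laws have at most $CN$ atoms, so $\Delta\le CN(x/N)^{k/8}$. Finally, $k\log(N/x)\ge32\log N$ when $J_0$ and $N$ are large, as one sees by treating $x\le\sqrt N$ and $x>\sqrt N$ separately. Thus $\Delta\le(x/N)^{k/16}$. ■

*Proof of Lemma 2.* A nearly perfect attack has a generating function that nearly satisfies a reflection identity. We show that this identity and $D\ge0$ together violate Jensen's inequality for analytic functions.

Fix $A\ge20$ with $pq\theta A^2\ge27$. We will choose $C_1$ large, then $B$ large, then $\delta$ small. Let $r=A\sqrt{x/N}$, let $k$ be the least odd integer with $k\ge Bxr=ABJ$, and put
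$$R=2x+C_1(Nk^2)^{1/3}.$$
Both $r$ and $k/N$ tend to zero with $\delta$. It suffices to derive a contradiction from $\Delta\le(x/N)^{2k}$.

*Step 1: the reflection identity.* Let $D$ be optimal in (2), and set $M(s)=\mathrm Ee^{sD}$. Define $\Psi$ by
$$\log\Psi(s)=2xs+\psi(-s)-\psi(s)=2xs+\kappa s^3/3+O(N|s|^5),$$
so that $\Psi(-s)=1/\Psi(s)$. By (1),
$$F(s):=M(s)-\Psi(s)M(-s)=e^{xs-\psi(s)}\big(\mathrm Ee^{sV}-\mathrm Ee^{-sV}\big).$$
Since $|V|\le N$, we have $|F|\le2\Delta e^{2k}$ on $|s|=k/N$. Its Taylor coefficients therefore satisfy $|F_j|\le2\Delta e^{2k}(N/k)^j$. As $Nr/k\le N/x$, for small $\delta$ we obtain
$$k!\,|F_k|\le x^k,\qquad \sum_{j\le k}|F_j|r^j\le e^{-3k}. \tag{8}$$

*Step 2: a moment bound.* Write
$$e^{ds}/\Psi(s)=\exp\Big(\sum_{i\ge1}\alpha_is^i\Big)=\sum_{j\ge0}e_j(d)s^j,$$
where $\alpha_1=d-2x$, $\alpha_2=0$, and $|\alpha_i|\le NC^i$ for $i\ge3$. Because $k$ is odd,
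$$k!\,F_k=\mathrm ED^k+k!\,\mathrm Ee_k(D). \tag{9}$$

For $d\ge R$, we claim that $e_j\ge\frac{\alpha_1}{2k}e_{j-1}>0$ for $1\le j\le k$. This follows by induction from $je_j=\sum_{i\le j}i\alpha_ie_{j-i}$. Indeed, the induction hypothesis gives
$$\frac{je_j}{e_{j-1}}\ge\alpha_1-\sum_{i\ge3}iNC^i\Big(\frac{2k}{\alpha_1}\Big)^{i-1}\ge\alpha_1-\frac{C'Nk^2}{\alpha_1^2}\ge\frac{\alpha_1}2$$
when $C_1$ is large.

For $0\le d\le R$, we have $|e^{ds}/\Psi(s)|\le e^{2k}$ on $|s|=k/R$, and hence $k!\,|e_k(d)|\le(e^2R)^k$. Combining the two ranges with (8) and (9),
$$\mathrm ED^k\le x^k+(e^2R)^k\le(8R)^k. \tag{10}$$

*Step 3: truncation.* Put $R'=8e^5R$, $\rho=k/R'$, and
$$\tilde M(s)=\mathrm E[e^{sD};D\le R'],\qquad W(s)=\sum_{j\le k}\mathrm E[D^j;D>R']\frac{s^j}{j!}.$$
By (10), $\mathrm E[D^j;D>R']\le(R')^je^{-5k}$ for $j\le k$. On $|s|\le\rho$ we thus have $|\tilde M|\le e^k$, $|W|\le e^{-4k}$ and $|\log\Psi|\le k$.

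The function $\tilde F(s)=\tilde M(s)-\Psi(s)\tilde M(-s)$ is bounded by $2e^{2k}$ on this disc. Through order $k$, its coefficients are those of $F$ minus those of $W(s)-\Psi(s)W(-s)$, and the latter function is bounded by $2e^{-3k}$. Moreover,
$$rR/k\le2/B+C_1(A^2/B)^{1/3},$$
so $r\le e^{-5}\rho$ for large $B$. On $|s|=r$, Cauchy's estimates and (8) give
$$|\tilde F(s)|\le e^{-3k}+2e^{-3k}\sum_{j\le k}e^{-5j}+2e^{2k}\sum_{j>k}e^{-5j}\le e^{-k}\le|\Psi(s)|.$$

*Step 4: the contradiction.* Since $D\ge0$, we have $|\tilde M|\le1$ on the left half of the circle $|s|=r$. Step 3 then gives $|\tilde M|\le2|\Psi|$ on the right half. By Jensen's inequality,
$$\log\tilde M(0)\le\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\log|2\Psi(re^{it})|\,dt=\frac{\log2}2+\frac1{2\pi}\Big(4xr-\frac29\kappa r^3+O(Nr^5)\Big).$$
Here $\kappa r^3\ge27xr$, $Nr^5\le A^4\delta\,xr$ and $xr=AJ\ge20$. For small $\delta$ the right side is below $-2$. This contradicts $\tilde M(0)\ge1-e^{-5k}$. ■

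## IV. Exact asymptotics in the critical window

By Theorem 1, the advantage is polynomially small when $0\le x=O(N^{1/3})$. The natural scales in this window are
$$\ell=\kappa^{1/3},\qquad \varepsilon=\ell/\sigma=\theta^{1/3}(Npq)^{-1/6}.$$
In this section, constants may also depend on the fixed parameters of each statement.

### A. The staircase

Define polynomials $P_j$ by $\sum_jP_j(y)s^j/j!=e^{ys-s^3/6}$. In particular,
$$P_1=y,\quad P_3=y^3-1,\quad P_5=y^5-10y^2,\quad P_7=y^7-35y^4+70y.$$
For odd $k$, let $\mathcal P_k$ be the span of $P_1,P_3,\dots,P_k$, with $\mathcal P_{-1}=\{0\}$. For $\xi\in\mathbb R$, let $K(\xi)$ be the least odd $k$ such that some element of $\mathcal P_k$ is strictly positive on $[-\xi,\infty)$. The function $K$ is nondecreasing and right-continuous.

With $K=K(\xi)$ and $G$ standard normal, define the positive numbers
$$\lambda(\xi)=\sup_{g\in P_K+\mathcal P_{K-2}}\ \min_{y\ge-\xi}g(y),\qquad b_K=\frac1{K!}\min_Q\mathrm E|Q(G)|,$$
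where $Q$ ranges over monic odd polynomials of degree $K$. None of these quantities depends on $p$. Sign changes of a policy are counted in order of increasing margin, ignoring zeros.

**Theorem 2.** The function $K$ is finite everywhere, and $K(\xi)\asymp\xi^{3/2}$ for $\xi\ge1$. Fix $p\in(0,1/2)$, and let $N\to\infty$ with $x/\ell\to\xi$, where $\xi$ is not a jump point of $K$. Then
$$\Delta=(1+o(1))\,b_K\,\lambda(\xi)\,\varepsilon^{K},\qquad K=K(\xi). \tag{11}$$
There are odd policies with $K$ sign changes and advantage $(1-o(1))\Delta$. Any odd policies with advantage at least a fixed positive fraction of $\Delta$ have at least $K$ sign changes for large $N$. □

The proof uses an Edgeworth-type expansion and a duality statement, both proved in the appendix. Let $\gamma$ be the standard normal density and $He_j$ the monic Hermite polynomials. Define
$$\sum_jP_{j,N}(y)\frac{s^j}{j!}=e^{ys}H_N(s),\qquad H_N(s)=\exp\Big(\psi(s/\ell)-\frac{\sigma^2s^2}{2\ell^2}\Big).$$
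Since $N/\ell^4\to0$, we have $H_N(s)\to e^{-s^3/6}$ locally uniformly. Thus $P_{j,N}\to P_j$ coefficientwise.

**Lemma 3.** Fix $k\ge1$, and put
$$V_y=\ell y-U,\qquad \pi_y(t)=\gamma(t)\sum_{j=0}^k\varepsilon^jP_{j,N}(y)\frac{He_j(t)}{j!}.$$

(a) Uniformly for $y\in\mathbb R$ and for $\varphi'$ in a bounded subset of the Schwartz space,
$$\mathrm E\varphi(V_y/\sigma)=\int\varphi\,\pi_y+O\big((\varepsilon(1+|y|))^{k+1}\big).$$

(b) Uniformly for bounded $y$, summing over the lattice of $V_y$,
$$\sum_v\big|\mathrm P(V_y=v)-\sigma^{-1}\pi_y(v/\sigma)\big|=o(\varepsilon^k).\qquad\square$$

For odd $k$, write $\Gamma=(P_1,P_3,\dots,P_{k-2})$. Call a finitely supported random variable $Y>-\xi$ *admissible* if $\mathrm E\Gamma(Y)=0$ and the image of its support under $\Gamma$ affinely spans $\mathbb R^{(k-1)/2}$.

**Lemma 4.** If $K(\xi')\ge k$ for some $\xi'<\xi$, admissible variables exist. If also $k=K(\xi)$, then $\lambda(\xi)$ is the infimum of $\mathrm EP_k(Y)$ over them, and the supremum defining $\lambda(\xi)$ is attained. □

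### B. Proof of Theorem 2

*The attacker.* Suppose that $K(\xi')\ge k$ for some $\xi'<\xi$. Fix an admissible $Y$, put $\lambda'=\mathrm EP_k(Y)$, and fix any odd polynomial $S=\sum_{j<k}c_jHe_j/j!$.

Move each atom $y$ of $Y$ by $O(1/\ell)$ so that $x+\ell y$ is an integer. For large $N$ these integers lie in $[0,m]$. By the spanning condition, the probabilities can then be changed by $o(1)$ so that the resulting variable $Y_N$ satisfies exactly
$$\mathrm EP_{j,N}(Y_N)=c_j\varepsilon^{k-j}\qquad(j<k\text{ odd}).$$
For the attack $D=x+\ell Y_N$, Lemma 3(b) gives
$$\frac{\mathrm P(V=v)-\mathrm P(V=-v)}2=\frac{\varepsilon^k}{\sigma}\,\gamma(v/\sigma)\Big(\frac{\lambda'He_k}{k!}+S\Big)(v/\sigma)+r_N(v), \tag{12}$$
with $\sum_v|r_N(v)|=o(\varepsilon^k)$. In particular, $\Delta=O(\varepsilon^k)$.

If $K(\xi')$ were infinite, this would hold for every odd $k$ at any $\xi>\max(\xi',0)$, contradicting Theorem 1. Hence $K$ is finite. At a continuity point we may take $k=K(\xi)$. Summing absolute values in (12), and optimizing over $S$ and then $Y$, gives
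$$\limsup\Delta/\varepsilon^K\le b_K\lambda(\xi).$$

*The detector.* Fix a small $\eta>0$. Let $Q$ minimize $\mathrm E\log\cosh(Q(G)/\eta)$ over monic odd polynomials of degree $K$; a minimizer exists by coercivity. Put $\varphi=\tanh(Q/\eta)$. By stationarity and oddness, $\varphi(G)$ is orthogonal to every polynomial in $G$ of degree below $K$. Since $u\tanh(u/\eta)\ge|u|-\eta$,
$$\beta:=\frac{\mathrm E[\varphi(G)He_K(G)]}{K!}=\frac{\mathrm E[\varphi(G)Q(G)]}{K!}\ge b_K-\eta.$$

Orthogonality forces $\varphi$ to change sign at least $K$ times, so $Q$ has $K$ simple real zeros. For $w>0$, interpolate $e^{wt}$ at these zeros by a polynomial of degree below $K$. The remainder has the sign of $Q(t)$, because the $K$th derivative of $e^{wt}$ is positive. Therefore
$$\Phi(w):=\mathrm E\varphi(G+w)=e^{-w^2/2}\,\mathrm E[\varphi(G)e^{wG}]>0\qquad(w>0). \tag{13}$$
Also $\Phi(w)\to1$ as $w\to\infty$.

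By Lemma 4, some $g=P_K+\sum_{j<K\text{ odd}}a_jP_j$ satisfies $g\ge\lambda(\xi)$ on $[-\xi,\infty)$. Consider
$$\varphi_N=\tanh\Big(\eta^{-1}\Big(Q+\sum_{j<K\text{ odd}}u_jHe_j\Big)\Big).$$
The Jacobian of $u\mapsto(\mathrm E[\varphi_N(G)He_j(G)])_{j<K\text{ odd}}$ at $u=0$ is a positive definite Gram matrix. We can thus choose $u=O(\varepsilon^2)$ so that
$$\mathrm E[\varphi_N(G)He_j(G)]/j!=\beta a_j\varepsilon^{K-j}\qquad(j<K\text{ odd}).$$
Then $\varphi_N\to\varphi$ uniformly, and the derivatives $\varphi_N'$ are bounded in the Schwartz space.

The policy $f(v)=\varphi_N(v/\sigma)$ has at most $K$ sign changes. Against the pure attack $d=x+\ell y$, Lemma 3(a) gives
$$\mathrm Ef(V_y)=\varepsilon^K\Big(\beta g(y)+(1+|y|)^K\big[o(1)+O(\varepsilon(1+|y|))\big]\Big).$$
Every feasible $y$ is at least $-\xi-o(1)$. On this range, $g(y)\ge\lambda(\xi)-o(1)$ and $g(y)\ge c(1+|y|)^K$. Hence there is $w_0>0$ such that, for large $N$ and $\varepsilon y\le w_0$,
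$$\mathrm Ef(V_y)\ge(1-\eta)\beta\lambda(\xi)\varepsilon^K.$$
For $\varepsilon y>w_0$, the central limit theorem gives $\mathrm Ef(V_y)=\Phi(\varepsilon y)+o(1)$ uniformly, and this is bounded away from zero by (13). Letting $\eta\to0$ proves (11), and a diagonal choice of $\eta$ gives policies with advantage $(1-o(1))\Delta$.

*Growth of $K$.* At a continuity point $\xi\ge1$, we have
$$\frac{\log(1/\Delta)}{\log N}\to\frac{K(\xi)}6,\qquad \frac{\Lambda}{\log N}\to\frac23\big(1+\sqrt{pq\theta}\,\xi^{3/2}\big).$$
Theorem 1 gives $K(\xi)\asymp\xi^{3/2}$, and monotonicity extends this to the jump points.

*Sign changes.* Suppose that, along a subsequence, ${\rm adv}(f_N)\ge c\varepsilon^K$ and $f_N$ has fewer than $K$ sign changes. Define $F_N(t)=f_N(v)$ for $|\sigma t-v|<1/2$, and $F_N=0$ outside these intervals. Pass to a weak-* limit $F$ in $L^\infty$. Testing $f_N$ against (12), with $Y$ fixed, gives
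$$\mathrm E\big[F(G)\big(\lambda'He_K(G)/K!+S(G)\big)\big]\ge c$$
for every odd polynomial $S$ of degree below $K$. Thus $F\ne0$, and $F$ is orthogonal to every such $S$.

On the other hand, the bound on sign changes provides odd polynomials $S_N$ of degree below $K$, with unit coefficient norm, such that $S_NF_N\ge0$. A subsequential limit $S\ne0$ satisfies $SF\ge0$ almost everywhere. Orthogonality then forces $F=0$, a contradiction. ■

### C. The first steps

**Corollary 1.** Let $\xi_1=\sqrt{3/2}-1$.

1) For $\xi<0$, $K(\xi)=1$ and $\lambda(\xi)=|\xi|$.

2) For $0<\xi<\xi_1$, $K(\xi)=5$ and $\lambda(\xi)=\zeta^2-10\xi\zeta+\xi^2$, where $\zeta>\xi$ solves $\xi\zeta(\zeta-\xi)=1$.

3) There is $\xi_2>\xi_1$ such that $K(\xi)=9$ for $\xi_1<\xi<\xi_2$.

In these three ranges, $\Delta$ has order $N^{-1/6}$, $N^{-5/6}$ and $N^{-3/2}$, respectively. □

*Proof.* The first case follows from $P_1=y$.

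For $0<\xi\le\xi_1$, let $Y$ have mean zero and take the values $-\xi$ and $\zeta$. Then $\mathrm EY^2=\xi\zeta$, $\mathrm EY^3=1$ and $\mathrm EY^5=\zeta^2+\xi^2$. Thus $\mathrm EP_1(Y)=\mathrm EP_3(Y)=0$, which gives $K(\xi)\ge5$, and
$$\lambda':=\mathrm EP_5(Y)=\zeta^2-10\xi\zeta+\xi^2.$$
This is positive exactly when $\zeta/\xi>5+2\sqrt6$, that is, when $\xi<\xi_1$. It vanishes at $\xi_1$.

Consider the polynomial
$$g_0(y)=(y+\xi)(y-\zeta)^2\Big(y^2+(2\zeta-\xi)y+\zeta^2-2\xi\zeta+\frac{10+\xi\zeta^2}{2\zeta-\xi}\Big).$$
For $y\ge-\xi$, the last factor exceeds $\zeta^2-4\xi\zeta>0$. So $g_0\ge0$ there, with zeros only at the atoms of $Y$. Its coefficients of $y^5$, $y^4$ and $y^2$ are $1$, $0$ and $-10$. Hence $g_0$ plus a constant belongs to $P_5+\mathcal P_3$, and taking expectations shows that the constant is $\lambda'$. No element of $P_5+\mathcal P_3$ has minimum above its expectation $\lambda'$. This proves the second case.

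At $\xi_1$ we have $g_0\in\mathcal P_5$ and $Y^2=2Y+1/2$. This gives $\mathrm EY^4=9/4$, $\mathrm EY^7=99/4$ and $\mathrm EP_7(Y)=-54$. A positive element of $\mathcal P_7$ would have a nonnegative $P_7$ coefficient, and hence a nonpositive expectation. Therefore $K(\xi_1)\ge9$.

Choose $a$ so that $P_9-aP_7$ has positive expectation, and add a multiple of $P_1$ to make its values at the two atoms equal. The result is positive near both atoms and near $+\infty$. Adding a large multiple of $g_0$ makes it positive on $[-\xi_1,\infty)$. Thus $K(\xi_1)=9$, and right-continuity completes the proof. ■

*Remark 1:* On the step $K=5$, the extremal law $Y$ corresponds to playing the deception rule with probability $\zeta/(\xi+\zeta)$, and otherwise letting about $(\xi+\zeta)\ell$ compromised sensors tell the truth. The detector is a smoothed and slightly adjusted version of the sign of the polynomial that defines $b_5$. Numerically, that sign rule contradicts the majority when $0.93\sigma<|V|<1.96\sigma$ and follows it otherwise, and $b_5\approx0.022$. □

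## V. Conclusions and future work

For an equiprobable bit and symmetric sensor errors, an attacker who cannot see the honest readings does not blind the detector at the point where she overturns the majority. We determined the remaining advantage up to constants in the exponent. In the critical window, away from the jump points, we found its exact asymptotics and the number of reversals a symmetric detector needs to attain it.

We have not matched the constants in Theorem 1, described the transitions at the jump points, or located the jumps after $\xi_1$. It would be interesting to know whether $K$ always increases by four. Sensors with unequal false-alarm and miss probabilities also remain to be treated, since the attacker must then conceal a difference in variance as well.

## Appendix

*Proof of Proposition 1.* (a) Let the additional compromised sensor report a fair coin. This adds an independent symmetric variable to $V$, which cannot increase the distance in (2).

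(b) For $m=N$, the attack $D\sim{\rm Binom}(N,p)$ makes $V$ symmetric, and (a) covers $m>N$. For $m<N$, set $w_1(z)=(z-p)/\theta$ and $w_0(z)=(q-z)/\theta$. On $\{0,1\}$ we have $w_0+w_1=1$ and $|w_0|+|w_1|=1/\theta$. In terms of the reports $Z_i$, define
$$f=\theta^n\sum_{b\in\{0,1\}^n}{\rm sign}\Big(\sum_ib_i-\frac n2\Big)\prod_iw_{b_i}(Z_i).$$
This is an odd function of the margin, and $|f|\le1$. Given $X=1$, an honest sensor has $\mathrm Ew_1=1$ and $\mathrm Ew_0=0$. Only vectors $b$ equal to one on all honest sensors contribute to $\mathrm Ef$, and their sign is positive because $N>m$. Thus $\mathrm Ef=\theta^n$ under every attack.

(c) Ignoring the errors made without an attack gives the lower bound. For the upper bound, take an optimal $f$ in (2) and replace it by ${\rm sign}(v)$ for $|v|\ge\theta n/4$. Condition on $X=1$. Under attack, the change can hurt only if $V\le-\theta n/4$, which forces $U\ge\theta n/8$. Without an attack, $\mathrm EV=\theta n/2$ and an error requires $V<\theta n/4$. Hoeffding's inequality bounds each probability by $e^{-\theta^2n/32}$.

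(d) We may assume $s=N-m\ge1$. The hypothesis says that $a:=(s+1)/2\le(N+1)p$. Let $S\sim{\rm Binom}(N,p)$. For $0\le k<s/2$,
$$\frac{\mathrm P(S=s-k)}{\mathrm P(S=k)}=\prod_{i=k+1}^{s-k}\frac{(N+1-i)p}{iq}\ge1,$$
because the factors with $i=a\pm t$ have product
$$\frac{(N+1-a)^2-t^2}{a^2-t^2}\,\frac{p^2}{q^2}\ge\frac{(N+1-a)^2p^2}{a^2q^2}\ge1.$$
Hence $s-S$ is stochastically smaller than $S$. The honest counts $S_0\sim S$ and $S_1\sim N-S$ under the two hypotheses therefore satisfy $S_0\le_{\rm st}S_1\le_{\rm st}S_0+m$. Their quantile coupling has $0\le S_1-S_0\le m$. When $X=0$, the attacker observes $S_0$, samples $S_1$ from this coupling and reports $S_1-S_0$ ones. When $X=1$, she reports no ones. The total count has the law of $S_1$ in both cases. ■

*Proof of Lemma 3.* The Fourier transforms of the law of $V_y/\sigma$ and of $\pi_y$ are, respectively,
$$e^{-t^2/2}e^{i\varepsilon ty}H_N(i\varepsilon t)\qquad\text{and}\qquad e^{-t^2/2}\sum_{j\le k}P_{j,N}(y)\frac{(i\varepsilon t)^j}{j!}.$$
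The function $e^{ys}H_N(s)$ is uniformly bounded on $|s|\le2/(1+|y|)$. With $u=\varepsilon|t|(1+|y|)$, the difference $\Theta$ of the two transforms consequently satisfies
$$|\Theta(t)|\le Cu^{k+1}\big(e^{-t^2/2}+|\mathrm Ee^{itU/\sigma}|\big).$$
For $u\le1$ this is Cauchy's remainder estimate. For $u>1$ it follows by bounding each term separately.

The error in (a) is at most $\int|\widehat{\varphi'}(t)\Theta(t)/t|\,dt$, which gives the claim. For (b), lattice inversion on $|t|\le\pi\sigma$ and (3) give an error $O(\varepsilon^{k+1}/\sigma)$ at each point. The points with $|v|\le\sigma\log N$ contribute $O(\varepsilon^{k+1}\log N)$. By Hoeffding's inequality and Gaussian decay, the others contribute $O(e^{-c\log^2N})$. ■

*Proof of Lemma 4.* No nonzero $g\in\mathcal P_{k-2}$ is nonnegative on $(-\xi,\infty)$. Otherwise its moving average, over intervals of half-width $\xi-\xi'$, would be strictly positive on $[-\xi',\infty)$. That average is a combination of even derivatives of $g$, so it lies in $\mathcal P_{k-2}$, because $P_j''=j(j-1)P_{j-2}$. This would contradict $K(\xi')\ge k$.

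By separation, zero is interior to the convex hull of $\Gamma((-\xi,\infty))$. Taking a small simplex around zero yields an admissible variable. Mixing in a small amount of it makes admissible any finitely supported $Y>-\xi$ with $\mathrm E\Gamma(Y)=0$. The spanning condition therefore does not affect the infimum $\lambda^*$ of $\mathrm EP_k(Y)$.

Let $k=K(\xi)$. Taking expectations gives $0<\lambda(\xi)\le\lambda^*<\infty$. The point $(0,\lambda^*)$ is not interior to the convex hull of $\{(\Gamma(y),t):y>-\xi,\ t\ge P_k(y)\}$. Separation gives $(a,a_k)\ne0$ with $a_k\ge0$ and
$$a\cdot\Gamma(y)+a_kP_k(y)\ge a_k\lambda^*\qquad(y\ge-\xi).$$
The first paragraph excludes $a_k=0$. Dividing by $a_k$ proves that $\lambda(\xi)=\lambda^*$ and that the supremum is attained. ■
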